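# The Limits of the Bow-Free Identification Condition in Stationary Recursive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite recursive linear model is identified almost everywhere if it is *bow-free*, that is, if the errors of directly linked variables are uncorrelated. This article determines how far that result extends to stable, stationary time series. Suppose the errors are known only to be nondegenerate, to be bow-free, and to have covariances that decay at geometric rate at most $\rho$, where $0<\rho<1$. We show that identification holds almost everywhere if every series involved in feedback is a pure autoregression on lags $d,2d,\dots,Nd$, and that it fails on an open set of parameters in every other model. With two series and $m$ coefficients there can be $2^{m-1}$ equivalent parameter values. Identification is restored, almost everywhere, where all nonzero characteristic roots exceed $\rho$ in modulus, and this threshold cannot be lowered in general.

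---

An identification rule is most useful when it can be read from the path diagram before any data are collected. Brito and Pearl (2002) gave such a rule. A recursive linear model is identified, for almost all parameter values, whenever no pair of variables is joined by both an arrow and an error correlation. All other errors may be correlated.

Later work on finite diagrams has refined this result. Foygel, Draisma, and Drton (2012) subsumed it under the half-trek criterion. Drton, Foygel, and Sullivant (2011) determined when the words "almost all" can be dropped, and showed that a directed cycle generically has two solutions. Améndola, Dettling, Drton, Onori, and Wu (2020) proved that bow-free models with cycles still have the expected dimension.

The usual way to represent feedback without cycles is to index the variables by time. The diagram of a stationary time series is recursive, and the bow-free condition makes sense in it. But Brito and Pearl's proof is an induction that starts at the roots of the diagram, and a variable that depends on its own past has infinite depth. Graphical criteria for linear time series have therefore used other information. Examples are an instrumental series (Thams, Søndergaard, Weichwald, & Peters, 2024) and a known diagram for the latent confounders (Hochsprung, Runge, & Gerhardus, 2025; Reiter, Wahl, Gerhardus, & Runge, 2024). These sufficient conditions do not say whether bow-freeness alone is enough.

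It is not enough, even for the regression

$$Y(t)=aY(t-1)+bX(t)+e(t), \tag{1}$$

in which $X$ has no parents. Here the bow-free condition says that $e(t)$ is uncorrelated with $X(t)$ and with $e(t-1)$. Let $X$ and $e$ be white noises of unit variance, uncorrelated except that

$$\operatorname{cov}(e(t),X(t-1))=\tfrac14,\qquad \operatorname{cov}(e(t),X(t-2))=-\tfrac18,$$

and put $Y=4X+e$. Then $(a,b)=(0,4)$ and $(a,b)=(\tfrac12,4)$ both give stable bow-free models of the same process (see Example). The long-run effect of $X$ on $Y$ is 4 in one and 8 in the other.

A single example could lie in a null set. We show that the failure occupies an open set as soon as geometrically decaying error correlations are admitted, and we list exactly the diagrams in which this happens (Theorem 1). We then show that the number of equivalent solutions can be exponential (Theorem 2). Finally, we find the rate of decay at which the rule becomes valid again (Theorem 3).

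## STATIONARY RECURSIVE MODELS

A *diagram* $G$ on $n$ series is a finite set of triples $(i,j,k)$ with $k\ge0$. Each triple stands for the arrows $Y_j(t-k)\to Y_i(t)$, $t\in\mathbb Z$. The equations are

$$Y_i(t)=\sum_{(i,j,k)\in G}c_{ijk}\,Y_j(t-k)+e_i(t),\qquad i=1,\dots,n. \tag{2}$$

All diagrams are assumed *recursive*: the arrows form no directed cycle among the variables $Y_i(t)$.

The *summary graph* has one node for each series, and an edge $j\to i$ whenever some $(i,j,k)$ is in $G$. A series is *involved in feedback* if it lies on a directed cycle of the summary graph, where a loop counts as a cycle. A series is a *plain autoregression* if its parents are exactly its own values at lags $d,2d,\dots,Nd$, for some $d,N\ge1$.

Write Equation 2 as $A_c(B)Y=e$, where $B$ is the lag operator and $A_c(z)$ is a polynomial matrix. Recursiveness gives $\det A_c(0)=1$, so

$$\det A_c(z)=\prod_\lambda(1-\lambda z)$$

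for a possibly empty list of nonzero complex numbers $\lambda$. We call these the *characteristic roots* of $c$, and we call $c$ *stable* if all of them have modulus less than 1.

The errors have mean zero and are stationary. Put

$$\Psi(h)=E[e(t)e(t-h)^T],\qquad F(z)=\sum_{h\in\mathbb Z}\Psi(h)z^h .$$

For $0\le\rho<1$, the model $M(G,\rho)$ consists of all parameters $\theta=(c,\Psi)$ that satisfy four conditions.

1. The vector $c$ is stable.
2. The errors are *bow-free*: $\Psi_{ij}(k)=0$ for every $(i,j,k)\in G$.
3. The covariances satisfy $\limsup_{h\to\infty}\|\Psi(h)\|^{1/h}\le\rho$. Equivalently, $F$ is holomorphic on $\rho<|z|<1/\rho$.
4. The errors are *nondegenerate*: $F(z)$ is positive definite for $|z|=1$.

The model $M(G,0)$ includes moving-average errors of every finite order. Condition 4 holds, by diagonal dominance, if each error has variance 1 and its absolute covariances with all other errors sum to less than 1.

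A parameter determines the stationary process $Y=A_c(B)^{-1}e$. Its covariances $\Sigma(h)$ are given by

$$\sum_h\Sigma(h)z^h=A_c(z)^{-1}F(z)A_c(1/z)^{-T}. \tag{3}$$

Two parameters are *equivalent* if they give the same $\Sigma(h)$ for all $h$. With Gaussian errors they then give the same distribution for the whole process. A parameter is *identified* if it is equivalent to no other member of $M(G,\rho)$. Since $c$ and $\Sigma$ determine $\Psi$, only $c$ is at issue.

The parameter space has infinite dimension, so two more conventions are needed. *Open sets* refer to entrywise convergence of $c$ and $\Psi$. For "almost all," let $\Psi_s$ be the result of adding $s$ to every error variance. A property holds for *almost all* $\theta$ if, for all $c$ outside a Lebesgue null set and for every $\Psi$, it holds at $(c,\Psi_s)$ for all but finitely many $s\ge0$. Such a property cannot fail on a nonempty open set.

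## IDENTIFICATION OF STATIONARY BOW-FREE MODELS

Our main result is a necessary and sufficient condition. It is the same for every positive $\rho$, however small.

### Theorem 1

*Let $0<\rho<1$.*

*(a) If every series involved in feedback is a plain autoregression, then almost all $\theta\in M(G,\rho)$ are identified.*

*(b) For every other diagram $G$, there is a nonempty open subset of $M(G,\rho)$ in which no parameter is identified.*

### Theorem 2

*For each $m\ge2$ there is a diagram $G$ with two series and $m$ coefficients that has the following property. For every $0<\rho<1$, each parameter in some nonempty open subset of $M(G,\rho)$ belongs to a class of at least $2^{m-1}$ equivalent parameters.*

### Theorem 3

*Let $G$ be any diagram and let $0\le\rho<1$. Almost all $\theta\in M(G,\rho)$ whose characteristic roots all exceed $\rho$ in modulus are identified. In particular, almost all $\theta\in M(G,0)$ are identified.*

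The Example section shows that the threshold in Theorem 3 is exact for Equation 1. We begin the proofs with a way of turning one ambiguous covariance sequence into an open set of them.

### Definition 1

Let $Y$ have covariances $\Sigma$. The *residuals* of a vector $c$ are $e^c=A_c(B)Y$, and the *moment equations* are

$$Q_{ijk}(c):=\operatorname{cov}\big(e^c_i(t),e^c_j(t-k)\big)=0,\qquad (i,j,k)\in G .$$

A solution is *regular* if the Jacobian of $Q$ is nonsingular there.

Each $Q_{ijk}$ has degree at most 2 in $c$ and involves finitely many $\Sigma(h)$. For a direction $\delta$, put $D_i(t)=\sum_{j,k}\delta_{ijk}Y_j(t-k)$. The negative of the Jacobian is the map $J$ given by

$$(J\delta)_{ijk}=\operatorname{cov}\big(D_i(t),e^c_j(t-k)\big)+\operatorname{cov}\big(e^c_i(t),D_j(t-k)\big). \tag{4}$$

Suppose $c=0$ and all variables are uncorrelated with variance 1. The second term then vanishes, because no variable is a parent of its own parent, and so $J=I$. This observation is adapted from Améndola et al. (2020, Lemma 6).

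### Lemma 1

*Let $0<\rho<1$, and let $\Sigma$ be the covariance sequence of a parameter, with $\Sigma(h)=0$ for all large $|h|$. Let $c^0,\dots,c^N$ be distinct solutions of its moment equations, whose characteristic roots all have modulus less than $\rho$. Suppose $c^1,\dots,c^N$ are regular. Then $c^0$ and its residual covariances form a parameter $\theta^0\in M(G,\rho)$, and every parameter near $\theta^0$ is equivalent to at least $N$ others.*

### Proof

The residual covariances of $c^0$ are bow-free and vanish at large lags. They are nondegenerate because $A_{c^0}$ is invertible on the unit circle. Hence $\theta^0\in M(G,\rho)$, and it generates $\Sigma$.

If $A_c(z)^{-1}=\sum_r H_rz^r$, then

$$\Sigma(h)=\sum_{r,s\ge0}H_r\Psi(h-r+s)H_s^T .$$

The $H_r$ decay geometrically, locally uniformly in $c$, and every entry of $\Psi$ is bounded by the largest variance. By dominated convergence, each $\Sigma(h)$ is continuous in $\theta$.

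Now let $\theta=(c,\Psi)$ be close to $\theta^0$. By the implicit function theorem, its moment equations have solutions close to $c^1,\dots,c^N$. These are stable, distinct, and different from $c$. Let $\tilde c$ be one of them, and put $U=A_{\tilde c}A_c^{-1}$. The characteristic roots of $c$ still have modulus less than $\rho$, so $U$ is holomorphic on $|z|\le1/\rho$.

The residual covariances of $\tilde c$ have generating function $U(z)F(z)U(1/z)^T$. This is holomorphic on $\rho<|z|<1/\rho$ and positive definite on the unit circle. Thus $\tilde c$ defines a member of $M(G,\rho)$ equivalent to $\theta$. ∎

### Definition 2

A diagram is *ambiguous* if the conclusion of Theorem 1(b) holds for every $0<\rho<1$.

By Lemma 1, it suffices to find, for each $\rho$, a finitely supported $\Sigma$ with two solutions whose roots have modulus less than $\rho$, one of them regular. The next three lemmas do this. In Lemmas 2 and 3 all error variances are 1, and all coefficients and error covariances that are not mentioned are 0.

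### Lemma 2

*If the parents of some series include both a past value of itself and a value of another series, then $G$ is ambiguous.*

### Proof

Call the series $Y$, its error $e$, and the other series $X$. Let $p$ be the largest lag of an arrow from $Y$ to $Y$, and $l$ the largest lag of an arrow from $X$ to $Y$. Put $Z(t)=X(t-l)$.

Give the arrow $Z(t)\to Y(t)$ the coefficient $b$. Then $Y=bZ+e$, and $X$ equals its own error. Set

$$\operatorname{cov}(e(t),Z(t-p))=u,\qquad \operatorname{cov}(e(t),Z(t-2p))=v,\qquad |u|+|v|<1 .$$

These covariances occur at lags greater than $l$, so the errors are bow-free. Call the coefficient vector $c$.

Let $c'$ have, in addition, the coefficient $a$ on $Y(t-p)\to Y(t)$. The only residual that changes is

$$e'(t)=e(t)-a\,e(t-p)-ab\,Z(t-p).$$

It is uncorrelated with every third series, and with $X(t-k)$ for every integer $k\le l$. So the moment equations hold for all arrows between different series, including any arrows from $Y$ to $X$.

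The autocovariance of $e'$ vanishes at lags not divisible by $p$. Since $p$ is the largest lag from $Y$ to $Y$, one equation remains:

$$\operatorname{cov}(e'(t),e'(t-p))=a\,(abu-1-bv)=0 .$$

Hence $c'$ is a solution when $a=(1+bv)/(bu)$. Also $\det A_{c'}=1-az^p$.

The admissible triples $(b,u,v)$ with $0<a<\rho^p$ form an open set. It is nonempty, since it contains $(4,\frac14,\frac{a-1}{4})$ for each such $a$. At $c$, the determinant of $J$ is a polynomial in $(b,u,v)$ that equals 1 at the origin. It is therefore nonzero somewhere in this open set, and Lemma 1 applies there with $c^0=c'$ and $c^1=c$. ∎

### Lemma 3

*If the summary graph has a directed cycle through two or more series, then $G$ is ambiguous.*

### Proof

Take a shortest such cycle, of length $\ell\ge2$, and number its series modulo $\ell$. By Lemma 2 we may assume that none of them has a loop. By minimality, every arrow among them runs from some series $s-1$ to series $s$.

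Let $l_s$ be the largest lag of such an arrow, and put $q=l_1+\dots+l_\ell$. Recursiveness gives $q\ge1$. The arrows of lags $l_s$ partition the variables of these series into $q$ chains

$$\cdots\to Z_{s-1}\to Z_s\to Z_{s+1}\to\cdots,$$

where $Z_s$ belongs to series $s \bmod \ell$. A time shift permutes the chains and preserves $s$ modulo $\ell$.

No other arrow joins two variables of the same chain. Indeed, an arrow $Z_{s'}\to Z_s$ requires $s'\equiv s-1$. If $s'\ge s$, it closes a directed cycle. If $s'\le s-1-\ell$, its lag exceeds $l_s$.

On every chain, with errors $\varepsilon_s$, set

$$\operatorname{cov}(\varepsilon_s,\varepsilon_{s-2})=r\ \text{ for all } s,\qquad \operatorname{cov}(\varepsilon_s,\varepsilon_{s-3})=v\ \text{ for } s\equiv3,$$

where $2|r|+2|v|<1$. Put the coefficient $b$ on $Z_{s-1}\to Z_s$ for $s\equiv1$. Then $Z_s=\varepsilon_s+b\varepsilon_{s-1}$ for $s\equiv1$, and $Z_s=\varepsilon_s$ otherwise. This defines a stationary bow-free parameter. Call its coefficient vector $c$.

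Form $c'$ by adding $d_s\ne0$ to the coefficient of $Z_{s-1}\to Z_s$, where $d_s$ has period $\ell$. The residuals become $\varepsilon_s-d_sZ_{s-1}$. Each chain remains uncorrelated with everything outside it, so we need only check consecutive residuals on a chain.

Set their covariance to zero, divide by $d_sd_{s+1}$, and put $x_s=1/d_s$. Since $\operatorname{cov}(Z_s,\varepsilon_s)=1$, the result is

$$x_s+\operatorname{cov}(\varepsilon_{s+1},Z_{s-1})\,x_{s+1}=\operatorname{cov}(Z_s,Z_{s-1}).$$

With $x_{\ell+1}=x_1$, these equations read

$$x_1+rx_2=b,\qquad x_2+(r+bv)x_3=br,\qquad x_s+rx_{s+1}=0\quad(3\le s\le\ell).$$

Put $w=(r+bv)(-r)^{\ell-2}$. Whenever $rw\ne1$ and the denominators are nonzero, a solution is

$$d_1=\frac{1-rw}{b(1-r^2)},\qquad d_2=\frac{1-rw}{b(r-w)},\qquad d_s=\frac{d_1}{(-r)^{\ell+1-s}}\quad(3\le s\le\ell).$$

Consider the point with $r=\frac14$, $v=\frac18$, and $b$ chosen so that $w=4$. There $1-rw=0$ and no denominator vanishes. Both $1-rw$ and the determinant of $J$ at $c$ are polynomials in $(b,r,v)$ that equal 1 at the origin. Hence both are nonzero at points arbitrarily close to this one.

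At such points $c$ is regular, and $c'$ is a different solution with all $d_s$ arbitrarily small. Finally,

$$\det A_{c'}(z)=1-(b+d_1)\,d_2\cdots d_\ell\,z^q ,$$

so the characteristic roots of $c'$ are arbitrarily small. Lemma 1 applies. ∎

### Lemma 4

*If some series has parents, all of them its own past values, and is not a plain autoregression, then $G$ is ambiguous.*

### Proof

Call the series $Y$. Let $K$ be its set of lags and $p=\max K$. A finite set of positive integers that contains all its positive differences has the form $\{d,2d,\dots,Nd\}$, as one sees by repeatedly subtracting its least element. So some positive difference $j$ of two members of $K$ lies outside $K$.

For small $\alpha>0$, put

$$a(z)=1-\alpha z^p-\alpha^2\sum_{k\in K}z^k .$$

Then $|a(e^{i\omega})|^2=\text{const}-2(\alpha+\alpha^2)T(\omega)$, where

$$T(\omega)=\cos p\omega+\sum_{h=1}^{p-1}t_h\cos h\omega,\qquad t_h=O(\alpha).$$

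Moreover $t_j\ne0$. Since $j\notin K$, only products of two nonconstant coefficients of $a$ contribute to $t_j$, and all such products have the same sign.

For small $\alpha$, the function $T$ has $p$ simple zeros $\omega_1,\dots,\omega_p$ in $(0,\pi)$, close to those of $\cos p\omega$. Let $V$ be the span of the functions $\cos k\omega$, $k\in K$.

*Step 1. If $P\in V$ is nonnegative at every $\omega_\nu$, then $P=0$.*

For each $\mu\in\mathbb R^{p-1}$ there are unique weights $w_\nu$ with

$$\sum_\nu w_\nu=1,\qquad \sum_\nu w_\nu\cos h\omega_\nu=\mu_h\quad(1\le h<p),$$

because this is equivalent to a Vandermonde system in the numbers $\cos\omega_\nu$. For $\mu=0$ and $\alpha\to0$, the weights tend to the Gauss–Chebyshev weights $1/p$. They are therefore positive when $\alpha$ and $\mu$ are small.

Since $T(\omega_\nu)=0$, we have

$$\mu_p:=\sum_\nu w_\nu\cos p\omega_\nu=-\sum_{h<p}t_h\mu_h .$$

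Because $t_j\ne0$ and $j\notin K$, the linear map $\mu\mapsto(\mu_k)_{k\in K}$ is onto $\mathbb R^K$. Write $P=\sum_{k\in K}P_k\cos k\omega$. Then $\sum_kP_k\mu_k=\sum_\nu w_\nu P(\omega_\nu)\ge0$ for all small $\mu$, which forces $P=0$.

*Step 2. There is a strictly positive cosine polynomial $f$ such that*

$$\int_0^\pi f\cos k\omega\,d\omega=\int_0^\pi fT\cos k\omega\,d\omega=0\qquad(k\in K). \tag{5}$$

As $f$ ranges over the strictly positive cosine polynomials, these integrals fill a convex subset of $\mathbb R^{2|K|}$. If this set missed the origin, some nonzero linear functional would be nonnegative on it. There would then be $P,P'\in V$, not both zero, with $P+P'T\ge0$ on $[0,\pi]$.

Step 1 gives $P=0$. Then $P'T\ge0$, and $T$ changes sign at each $\omega_\nu$, so $P'(\omega_\nu)=0$. Step 1 now gives $P'=0$, a contradiction.

*Step 3. The two solutions.*

Give $Y$ the autocovariances $\gamma(h)=\int_0^\pi f\cos h\omega\,d\omega$. Let the other series be white noises of variance 1, uncorrelated with $Y$ and with each other. By Equation 5, both $c=0$ and the vector $c'$ that replaces the residual of $Y$ by $a(B)Y$ solve the moment equations. The characteristic roots of $c'$ tend to 0 with $\alpha$.

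It remains to show that $c=0$ is regular. Suppose $J\delta=0$. On the arrows into $Y$, Equation 4 is a closed system with matrix

$$\gamma(k-k')+\gamma(k+k')=2\int_0^\pi f\cos k\omega\cos k'\omega\,d\omega .$$

This matrix is positive definite, so $\delta$ vanishes on these arrows. For an arrow into any other series $i$, the second term of Equation 4 is zero. Hence $D_i(t)$ is uncorrelated with each of the parents of which it is a combination, and its coefficients vanish too. Lemma 1 applies. ∎

### Proof of Theorem 1

For (b), take a series that is involved in feedback and is not a plain autoregression. If it lies on a cycle of length at least 2, use Lemma 3. Otherwise it has a loop, and Lemma 2 or Lemma 4 applies.

For (a), first consider a plain autoregression with lags $d,\dots,Nd$. Let $f>0$ be its spectral density, and let $a(z)$ be its autoregressive polynomial under any stable solution. The function $|a(e^{i\omega})|^2$ lies in the span of $\cos hd\omega$, $0\le h\le N$. The moment equations make it orthogonal in $L^2(f)$ to the $N$ functions with $h\ge1$. It is therefore determined up to a scalar.

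Now $a$ divides $\det A_c$, so it has no zeros in the closed unit disc, and $a(0)=1$. Two such polynomials with proportional moduli on the circle are equal. So the coefficients of a plain autoregression are always identified.

The summary graph has no cycle through two or more series, so we can take the remaining series in a causal order. From here we follow the idea of Brito and Pearl's Lemma 2. Let $\theta'$ be equivalent to $\theta$, and let $e'$ be the residuals of $c'$ computed from the same process $Y$. Suppose $e'_j=e_j$ for all series $j$ that contain a parent of $Y_i(t)$.

Write $e_i(t)-e'_i(t)=\sum_w\delta_wY_w$, where $w$ runs over these parents. Both parameters are bow-free, so

$$\sum_w\delta_w\operatorname{cov}(Y_w,e_{w'})=0\qquad\text{for every parent } w' .$$

Replacing $\Psi$ by $\Psi_s$ adds $sH$ to the matrix of this system, where $H_{ww'}$ is the coefficient of $e_{w'}$ in the expansion of $Y_w$. In a causal order of the parents, $H$ is triangular with unit diagonal. The determinant is thus a monic polynomial in $s$. Outside its finitely many zeros, $\delta=0$. Induction over the $n$ series completes the proof. ∎

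### Proof of Theorem 2

Let $N=m-1$ and $k_i=4^{N+1}+4^i$ for $1\le i\le N$. The diagram has the arrows $X(t)\to Y(t)$ and $Y(t-k_i)\to Y(t)$.

Let $\chi$ be a finitely supported function on the integers, to be chosen below, with $\chi(h)=0$ for $h\le0$. Take $b>\sum_h|\chi(h)|$. Let $X$ and $e$ be white noises of variance 1 with

$$\operatorname{cov}(e(t),X(t-h))=\chi(h)/b,$$

and put $Y=bX+e$. This is a bow-free parameter with finitely supported $\Sigma$.

Consider a candidate with coefficient $b'$ on $X(t)$ and $a_j$ on $Y(t-k_j)$. Since $X(t)$ is uncorrelated with the past of $Y$, the moment equation of $X(t)\to Y(t)$ is $b-b'=0$. When $b'=b$, the residual is $e(t)-\sum_ja_jY(t-k_j)$. Every number $k_i+k_l-k_j$ is positive, so the autocovariance of the residual at lag $k_i$ is

$$Q_i(a)=-a_i-\sum_j\big[\chi(k_j-k_i)+\chi(k_i+k_j)\big]a_j+\sum_{j,l}\chi(k_i+k_l-k_j)\,a_ja_l .$$

Distinct combinations $\sum_i n_ik_i$ with $n_i\in\{-1,0,1,2\}$ are distinct integers. To see this, reduce their difference modulo $4^{i+1}$, where $i$ is the first index at which they differ. Thus the values of $\chi$ at formally different positive arguments can be chosen independently. We choose them as follows.

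1. The value $\chi(2k_i)$ sets the coefficient of $a_i$ in $Q_i$.
2. For $i<j$, the value $\chi(k_i+k_j)$ sets the coefficient of $a_i$ in $Q_j$. Then $\chi(k_j-k_i)$ sets that of $a_j$ in $Q_i$.
3. The value $\chi(k_i)$ is the common coefficient of all squares $a_j^2$ in $Q_i$.
4. For $j\ne i$, the coefficient of $a_ia_j$ in $Q_i$ is $\chi(2k_i-k_j)+\chi(k_j)$. It is set by its first term.
5. For distinct $i,j,l$, put $x_j=\chi(k_i+k_l-k_j)$, and define $x_i$ and $x_l$ symmetrically. The coefficients of $a_ja_l$ in $Q_i$, of $a_ia_l$ in $Q_j$, and of $a_ia_j$ in $Q_l$ are $x_j+x_l$, $x_i+x_l$, and $x_i+x_j$. These can take any three values.

So we can realize any $N$ quadratics without constant terms, provided that within each quadratic all the squares have the same coefficient. Choose linearly independent vectors $w_i\in\{1,-1\}^N$, for instance with exactly the first $i$ entries of $w_i$ positive. For $\eta>0$, realize

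$$Q_i(a)=(w_i\cdot a)(w_i\cdot a-\eta).$$

This system has $2^N$ real solutions, all of size $O(\eta)$. Their characteristic roots tend to 0 with $\eta$. At each solution the gradients of the $Q_i$ are $\pm\eta w_i$, and the remaining equation involves only $b'$. All the solutions are therefore regular, and Lemma 1 gives the theorem. ∎

By Bézout's theorem, $m$ quadratic equations in $m$ unknowns have at most $2^m$ regular solutions. The construction thus comes within a factor of 2 of the largest possible number of regular solutions in any diagram.

For Theorem 3 we need an order of the series to take the place of depth.

### Definition 3

Fix $c$. Let $W_i$ be the real vector space of polynomial row vectors $u(z)$ such that $u(z)A_c(z)$ has a term $z^k$ in position $j$ only if $(i,j,k)\in G$. Write $j\prec i$ if some $u\in W_i$ has $u_j\ne0$.

Thus $W_i$ describes the combinations of the parents of $Y_i(t)$ that are also *finite* combinations $u(B)e(t)$ of errors. It has finite dimension.

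### Lemma 5

*For all $c$ outside a Lebesgue null set, the relation $\prec$ has no cycles and no loops.*

### Proof

Outside the zero set of a nonzero polynomial, $\det A_c$ has the largest degree that $G$ allows. Fix such a $c$.

Let $\Delta$ be a matrix whose $i$th row lies in $W_i$ for each $i$, and let $S$ be a real diagonal matrix. By Definition 3, $(I+S\Delta)A_c=A_{\tilde c}$ for some coefficient vector $\tilde c$, not necessarily stable. Hence

$$\det(I+S\Delta)\,\det A_c=\det A_{\tilde c}.$$

Comparing degrees shows that $\det(I+S\Delta)$ does not depend on $z$. Setting $z=0$ shows that it equals 1. Since this holds for all $S$, every principal minor of $\Delta$ is zero.

A real vector space is not a finite union of proper subspaces. We can therefore choose the rows so that $\Delta_{ij}\ne0$ exactly when $j\prec i$. Suppose $\prec$ had a cycle, loops included, and take a shortest one. The principal minor on its nodes would equal, up to sign, the product of the entries along it. That product is nonzero, a contradiction. ∎

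### Proof of Theorem 3

Fix a stable $c$ as in Lemma 5 whose characteristic roots all exceed $\rho$ in modulus, and fix $\Psi$. Define a linear map on $W_i$ by

$$L_i(u)=\Big(\operatorname{cov}\big(u(B)e(t),\,e_j(t-k)\big)\Big)_{(i,j,k)\in G,\ j\prec i}.$$

Let $L_i^0$ be the same map for uncorrelated errors of variance 1. It lists the coefficients of $z^k$ in the entries $u_j$.

The map $L_i^0$ is injective. If $u\ne0$, then $u(B)e(t)$ is a nontrivial combination $\sum_w\delta_wY_w$ of parents. Let $Y_w=Y_j(t-k)$ be the last parent, in a causal order, with $\delta_w\ne0$. The coefficient of $e_j(t-k)$ in the combination is $\delta_w$. So $j\prec i$ and $L_i^0(u)\ne0$.

Replacing $\Psi$ by $\Psi_s$ changes $L_i$ to $L_i+sL_i^0$ and $F$ to $F+sI$. For all but finitely many $s$, therefore,

1. every $L_i$ is injective, and
2. $F(1/\lambda)$ is nonsingular for every characteristic root $\lambda$.

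The second condition makes sense because $1<|1/\lambda|<1/\rho$. We show that these two conditions imply identification.

Let $(c',\Psi')\in M(G,\rho)$ be equivalent to $(c,\Psi)$, let $F'$ be the generating function of $\Psi'$, and put $U=A_{c'}A_c^{-1}$. By Equation 3,

$$U(z)F(z)=F'(z)\,A_{c'}(1/z)^{-T}A_c(1/z)^T$$

on the unit circle, and hence as meromorphic functions on $\rho<|z|<1/\rho$. The right side is holomorphic for $1<|z|<1/\rho$, because $c'$ is stable. The only possible finite poles of $U$ are the points $1/\lambda$, and $F$ is invertible there. So $U$ has no finite poles and is a polynomial matrix.

Since $(I-U)A_c=A_c-A_{c'}$, the $i$th row $u^{(i)}$ of $I-U$ lies in $W_i$. The two sets of residuals satisfy $e_i-e'_i=u^{(i)}(B)e$.

We finish by induction along $\prec$, which Lemma 5 permits. Suppose $e'_j=e_j$ for all $j\prec i$. Since both parameters are bow-free, $L_i(u^{(i)})=0$. Hence $u^{(i)}=0$ and $e'_i=e_i$. It follows that $U=I$ and $c'=c$. ∎

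## EXAMPLE

Return to Equation 1. Fix $\lambda$ with $0<|\lambda|<1$. Let $X$ be a white noise of variance 1, and let the other nonzero observed covariances be those in the table, with the autocovariance of $Y$ extended symmetrically.

| $h$ | 0 | 1 | 2 |
|---|---|---|---|
| $\operatorname{cov}(Y(t),X(t-h))$ | $4$ | $1/4$ | $(\lambda-1)/4$ |
| $\operatorname{cov}(Y(t),Y(t-h))$ | $17$ | $1$ | $\lambda-1$ |

This is the construction of Lemma 2, and $\lambda=\frac12$ gives the opening example. The moment equations are

$$4-b=0,\qquad a^2+(4b-16-\lambda)\,a+1-\tfrac b4=0 .$$

With $b=4$, the second becomes $a(a-\lambda)=0$. There are two regular solutions, $(0,4)$ and $(\lambda,4)$.

When $a\ne0$, the only characteristic root of Equation 1 is $a$. If $0<|\lambda|<\rho$, Lemma 1 gives an open set of nonidentified parameters around one with $a=\lambda$. By Theorem 3, almost all parameters with $|a|>\rho$ are identified. So, for every $0<\rho<1$, the threshold in Theorem 3 cannot be replaced by any smaller number.

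## RELATIONS TO INSTRUMENTAL VARIABLES AND ECONOMETRIC IDENTIFICATION

When the errors are finite moving averages, variables in the remote past are instruments. They may still leave coefficients undetermined, because they are uncorrelated with every combination of parents described by $W_i$. Consider

$$X(t)=aY(t-1)+e_1(t),\qquad Z(t)=bX(t)+e_2(t),\qquad Y(t)=fX(t)+gZ(t)+e_3(t).$$

Here $Z-bX=e_2$, so remote instruments for the third equation reveal only $f+bg$. Lemma 5 shows that, for generic coefficients, such gaps can be arranged in a recursive order. The bow-free condition then closes them one series at a time. When $\rho>0$, the remote past need not supply any instrument, yet Theorem 3 still applies.

The step in Theorem 3 that reduces equivalence to a polynomial left factor follows the classical treatment of moving-average errors (Hannan, 1969, 1971). Hatanaka (1975) studied general stationary disturbances, using exogenous variables and exclusion restrictions rather than zero error covariances.

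It is also known that particular dynamic models with autoregressive errors have several isolated solutions (Ackerberg, Frazer, Kim, Luo, & Su, 2020; Sentana, 2024). Theorems 1 and 2 show that ambiguity survives when every direct link has uncorrelated errors. They also determine the diagrams in which it does so, and show that it can be exponential.

## CONCLUSION AND DISCUSSION

Finite depth is essential to the bow-free rule. If error correlations are known only to decay at a given geometric rate, the rule survives exactly when feedback is confined to plain autoregressions. It fails for every cross-lagged system with a feedback loop, for every regression on both a lagged dependent variable and another series, and for a single series with lags 1 and 12. It holds again, almost everywhere, when the errors are known to forget faster than every nonzero mode of the system.

The negative results establish failure on open sets, not everywhere. They concern the model in which only the bow-free covariances are set to zero. Further zeros, a parametric model of the confounders, or non-Gaussian assumptions may restore identification. The positive results remain valid under further zero restrictions on the error covariances. We leave open the classification of models in which such restrictions still permit infinitely many error covariances to be nonzero.
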